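# Universality and Complexity of the MLE Equations for Generalized Multinomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that generalized multinomial likelihoods are universal, already for games in which one player faces one or two opponents. Take any efficiently computable smooth function on a cube whose gradient points inward near the boundary. In polynomial time we construct a data set whose profile log-likelihood, after affine rescaling, approximates that function and its first two derivatives to exponential accuracy. The maximum likelihood equations have no solutions other than the critical points of this profile.

Three worst-case consequences follow. Finding any $\epsilon$-solution of the equations, with $\epsilon$ given in binary, is complete for CLS = PPAD ∩ PLS with three cells per observation, whereas it takes polynomial time with two. Under cryptographic assumptions, a fitted winning probability cannot be approximated within a fixed constant in polynomial time, even when the solution is unique. Finally, approximating the limit of the Markov chain based algorithm of Gu and Yin from a given starting point is PSPACE-hard.

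## 1. Introduction

Paired comparisons, rankings, team games and coarsely recorded choices lead to likelihoods of one common form, a product of ratios of sums of cell probabilities. Gu & Yin (2019) call these generalized multinomial models. They include the Bradley–Terry model (Bradley & Terry, 1952) and its team version (Huang et al., 2006). Several iterations aim at the maximum likelihood estimator (MLE), among them the minorization–maximization (MM) algorithm (Hunter, 2004), the weaver algorithm (Dong & Yin, 2018) and the Markov chain based algorithm of Gu & Yin. Behind this work lies one question: can the MLE equations of the whole class be solved quickly?

Hardness of global maximization would not answer that question, because these algorithms only seek some solution of the equations. We answer it by showing that the class contains a copy of every efficiently computable smooth maximization problem, with no extra stationary points. Solving the MLE equations to high precision is therefore as hard as finding a stationary point of an arbitrary smooth function on a box. This happens as soon as a team of two can win a game against a single player. Uniqueness of the solution, the property on which the theory of Gu & Yin rests, does not remove the difficulty.

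Section 2 sets up the problem and reviews earlier work. Section 3 gives the construction and the universality theorem, and Section 4 draws the computational consequences. Section 5 discusses their scope. All proofs are in the Supplementary Material that follows the references.

## 2. Generalized Multinomial Models

### 2.1. Framework

There are $d$ basic cells, whose probability vector $p$ lies in the open simplex $\Delta$. Write $p(S)=\sum_{i\in S}p_i$. Observation $j$ records that a nonempty set $A^j$ was selected from a larger set $\mathcal C^j$, so that

$$\ell(p)=\sum_{j=1}^n\big\{\log p(A^j)-\log p(\mathcal C^j)\big\}.\tag{1}$$

Observations are listed one by one, so large counts cannot be used to hide complexity.

Formula (1) is invariant under scaling of $p$, and hence $\sum_ip_i\partial_i\ell=0$. The *MLE equations* are $\nabla\ell(p)=0$. We call $p\in\Delta$ an *$\epsilon$-solution* if

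$$\partial_i\ell(p)\le\epsilon\qquad(i=1,\dots,d).\tag{2}$$

This implies $|p_i\partial_i\ell(p)|\le\epsilon$ for every $i$. Condition (2) also admits points near a constrained maximum on the boundary, so our lower bounds cover algorithms that return such points.

Gu & Yin use the Markov chain with transition rates

$$\sigma_{ii'}(p)=\sum_{j:\ i\in\mathcal C^j\setminus A^j,\ i'\in A^j}\frac{p_{i'}}{p(A^j)\,p(\mathcal C^j)}.$$

We call the data *ergodic* if this chain is irreducible, and then write $T(p)$ for its stationary distribution. Their algorithm iterates $T$. The fixed points of $T$ are exactly the solutions of the MLE equations.

### 2.2. Existing Results

If every $A^j$ is a single cell, $\ell$ is concave in $\log p$. Existence and uniqueness of the MLE are then governed by strong connectivity (Ford, 1957; Hunter, 2004), and $T$ is the iteration of Maystre & Grossglauser (2015).

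Theorem 1 of Gu & Yin asserts uniqueness for all ergodic data. As stated, this fails. Let each of the cells 1 and 2 beat cell 0 once and lose to it three times. From $\{0,1,2,3\}$, select $\{0,1,2\}$ three times and $\{1,2,3\}$ nine times. These data are ergodic, and

$$e^{\ell(p)}=v(1-v)^3\,p_0^3(1-p_0)^9,\qquad v=\frac{p_1p_2}{(p_0+p_1)(p_0+p_2)}.$$

Every point of the curve $v=p_0=1/4$ is an MLE.

The class CLS (Daskalakis & Papadimitriou, 2011) describes gradient descent on bounded domains at exponential precision, and it equals PPAD ∩ PLS (Fearnley et al., 2022). The closest earlier results to ours are that finding a Karush–Kuhn–Tucker (KKT) point on a box is CLS-complete for polynomials of degree five (Babichenko & Rubinstein, 2021) and of degree two (Fearnley et al., 2024). In statistics, Tosh & Dasgupta (2018) prove NP-hardness of global likelihood maximization for Gaussian mixtures. Roughgarden & Wang (2016) prove that predicting the output of the $k$-means method is PSPACE-complete. We know of no earlier universality or completeness theorem for the stationary points of (1).

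We borrow several tools:

- Gates are simulated by penalties with decreasing weights, as in Krentel (1990) and Fearnley et al. (2024).
- Lemma 2 is a version with derivatives of the approximation theorem of Hoover (1990). It uses shifted grids in the spirit of Daskalakis et al. (2009).
- Hard paths come from the pebbling of Bennett (1989), following Bitansky et al. (2015) and Hubáček & Yogev (2020).

The new ingredient is a way to make polynomially many unweighted games act like an objective with exponentially precise coefficients.

## 3. Universality of the Likelihood

Our data consist of *contests*. In the contest $[z:S]_\nu$, cell $z$ plays against a team $S$ of one or two other cells, wins once and loses $\nu\in\{1,2\}$ times. Up to a constant, the contest contributes $-\phi_\nu(r)$ to $\ell$, where

$$r=\log\frac{\nu p_z}{p(S)},\qquad \phi_\nu(r)=(1+\nu)\log\frac{\nu+e^r}{1+\nu}-r.\tag{3}$$

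It thus favors $p_z=p(S)/\nu$.

---

**Algorithm 1** Construction of the data

**Input:** An integer $K$, and linear forms $\alpha_t,\beta_t$ ($t=1,\dots,N$) in $u\in\mathbb R^M$. Each form has dyadic coefficients whose absolute values sum to at most $1/2$.

1. Create a reference cell $0$. For $i=1,\dots,M$, create *source* cells $i^+,i^-$ and add $[0:\{i^+,i^-\}]_2$.
2. For each input form $\alpha$, write $1+\alpha$ as a dyadic convex combination of $1$ and the functions $1\pm u_i/2$.
   - For each nonzero binary digit of each coefficient, create a cell $z$ whose *share* is the place value of that digit. Add $[z:\{0\}]_1$ or $[z:\{0,i^\pm\}]_2$, respectively.
   - While several unmerged cells remain, merge two cells $z',z''$ of least share into a new cell $z$ of twice that share, and add $[z:\{z',z''\}]_2$.

   Call the final cells for $\alpha_t$ and $\beta_t$ respectively $a_t$ and $b_t$.
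3. For each $t$, create $h_{t,0}$ and add $[h_{t,0}:\{a_t,b_t\}]_1$.
4. Let $R$ be the number of contests so far. Repeat each of them $W=40R(N+1)$ times.
5. For each $t$ and $l=1,\dots,K$, create $h_{t,l}$ and add $[h_{t,l}:\{h_{t,l-1},b_t\}]_2$. Close each such *ladder* with $[h_{t,K}:\{b_t\}]_1$.

---

In step 2 the number of cells of least share is even, because the shares sum to one. Every contest has both outcomes and the contests connect all cells, so the data are ergodic.

The construction can be read as follows. Put

$$u_i(p)=\frac{p_{i^+}-p_{i^-}}{p_{i^+}+p_{i^-}}.$$

Steps 1–4 favor $p_{a_t}/p_{b_t}=y_t(u)$, where $y_t=(1+\alpha_t)/(1+\beta_t)$. Each rung of a ladder halves a discrepancy, and the closing contest penalizes what remains. A ladder therefore contributes about $-4^{-K}y_t^2/8$. This term has exponentially small weight, but it is still nonlinear in $u$. Finite differences of such terms produce polynomials.

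Write $\|\cdot\|_{C^j}$ for the largest absolute partial derivative of order at most $j$ on the relevant domain. A point $u$ of a cube $[-1,1]^M$ is *$\gamma$-stationary* for $F$ if

$$\partial_iF(u)\ge-\gamma\ \text{ whenever }u_i\ge-\tfrac12,\qquad \partial_iF(u)\le\gamma\ \text{ whenever }u_i\le\tfrac12.$$

**Proposition 1.** *Let $U$ be a rational polynomial of degree at most four on $[-1,1]^M$, and let $\gamma\in(0,1)$ be rational. In polynomial time one can run Algorithm 1 on a suitable input and compute a rational $\epsilon>0$ with the following properties. They hold for some constants $a$ and $b>0$ and a smooth $\tilde U$ with $\|\tilde U-U\|_{C^2}\le\gamma$.*

*(a) For each $u\in(-1,1)^M$, $\ell$ has a unique maximizer on $\{p:u(p)=u\}$, with value $a+b\tilde U(u)$.*

*(b) The solutions of the MLE equations are exactly these maximizers at the critical points of $\tilde U$.*

*(c) If $p$ is an $\epsilon$-solution, then $u(p)$ is $\gamma$-stationary for $\tilde U$.*

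Now consider a family of $C^3$ functions $f=f_I$ on $[-2,2]^m$, indexed by strings $I$. Call it *efficient* if $m$ and $\log\|f\|_{C^3}$ are polynomially bounded in $|I|$, and $f$ can be evaluated at rational points to any requested number of binary digits in polynomial time.

Call the family *confining* if $\operatorname{sign}(x_i)\,\partial_if(x)\le-1$ whenever $x\in[-1,1]^m$ and $|x_i|\ge1/2$. Subtracting a large multiple of $\sum_i(|x_i|-1/4)_+^4$ makes any efficient family confining, without changing it on $[-1/4,1/4]^m$.

**Theorem 1 (Universality).** *Fix an efficient confining family. From $I$ and $k\ge2$ one can construct, in time polynomial in $|I|$ and $k$, a rational $\epsilon>0$ and ergodic data with $|\mathcal C^j|\le3$ for all $j$. Write $x(p)=(u_1(p),\dots,u_m(p))$. There are constants $a$ and $b>0$, and a smooth $\tilde f$ with $\|\tilde f-f\|_{C^2}\le2^{-k}$ on $[-1,1]^m$, such that:*

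*(a) For each $x\in(-1,1)^m$, $\ell$ has a unique maximizer $p(x)$ on $\{p:x(p)=x\}$, and $\ell(p(x))=a+b\tilde f(x)$.*

*(b) The map $x\mapsto p(x)$ is a bijection from the critical points of $\tilde f$ to the solutions of the MLE equations. At such a point the Hessian of $\ell$ on $\Delta$ is congruent to the direct sum of $\nabla^2\tilde f$ and a negative definite matrix.*

*(c) Every $\epsilon$-solution satisfies $|x(p)|_\infty<1/2$ and $|\nabla f(x(p))|_\infty\le2^{1-k}$.*

*(d) The set $\{p\in\Delta:|x(p)|_\infty\le1/2,\ \ell(p)\ge a+b\min\tilde f\}$ is compact. Given a rational $x\in[-1/2,1/2]^m$, one can compute in polynomial time a rational $p$ with $|x(p)-x|_\infty\le2^{-k}$ and $\ell(p)\ge a+b\{f(x)-2^{-k}\}$.*

Parts (b) and (c) hold on the entire simplex. The auxiliary cells create no additional saddle points, no additional local maxima and no spurious solutions near the boundary.

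## 4. Computational Efficiency

### 4.1. Solving the MLE Equations

**Theorem 2.** *Given data and a rational $\epsilon\in(0,1)$ in binary, finding an $\epsilon$-solution is CLS-complete. It remains CLS-hard for ergodic data with $|\mathcal C^j|\le3$. It takes polynomial time if every $A^j$ is a single cell, and in particular if $|\mathcal C^j|\le2$.*

Polynomial dependence on $1/\epsilon$ is always attainable. Let $\mu=\epsilon/d$, and apply gradient ascent in the variables $\log p_i$ to

$$\ell(p)+\mu\sum_i\log\frac{p_i}{\sum_{i'}p_{i'}}.$$

This function is $O(n)$-smooth, and at the uniform vector it is within $n\log d$ of its supremum. After $\operatorname{poly}(n,d,1/\epsilon)$ steps some iterate has all partial derivatives at most $\mu$, which gives (2). By Theorem 2, no algorithm can replace $1/\epsilon$ by $\log(1/\epsilon)$ unless all of CLS is solvable in polynomial time.

### 4.2. Data with a Unique Solution

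An instance of Sink-of-Verifiable-Line (SVL) consists of a string $v_0$, a binary integer $\tau$, a successor circuit $S$ and a verifier circuit. The verifier is promised to accept $(v,i)$, for $0\le i\le\tau$, exactly when $v=S^i(v_0)$. The task is to find $S^\tau(v_0)$. No polynomial-time algorithm solves SVL if subexponentially secure indistinguishability obfuscation and injective one-way functions exist (Bitansky et al., 2015).

**Theorem 3.** *Consider ergodic data with $|\mathcal C^j|\le3$ and two marked cells $i,i'$. Suppose it is promised that the MLE equations have exactly one solution $\hat p$, that $\hat p$ is the MLE, and that the observed information on $\Delta$ is positive definite there. If $\hat p_i/(\hat p_i+\hat p_{i'})$ can be approximated within $1/40$ in polynomial time on such data, then SVL can be solved in polynomial time.*

### 4.3. The Markov Chain Based Algorithm

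**Theorem 4.** *Consider ergodic data with $|\mathcal C^j|\le3$, two marked cells $i,i'$ and a rational starting point $p^{(0)}\in\Delta$. Suppose it is promised that $T^s(p^{(0)})$ converges, as $s\to\infty$, to a nondegenerate local maximum $p^\infty\in\Delta$. Approximating $p_i^\infty/(p_i^\infty+p_{i'}^\infty)$ within $1/40$ is PSPACE-hard under polynomial-time Turing reductions.*

## 5. Conclusion

Allowing one-against-two games turns the concave Bradley–Terry likelihood into a class that reproduces every efficient confining function together with its stationary points. Subject to the stated complexity assumptions, a uniformly fast high-precision algorithm for generalized multinomial models must therefore use assumptions beyond ergodicity and uniqueness.

These are worst-case results, and they are compatible with the speed that Gu & Yin observe in their experiments. The scale $b$ in Theorem 1 is exponentially small, as Section 4.1 shows it must be for hard instances. If counts may be written in binary, replicating the data makes $b$ large without changing $T$ or its fixed points. Theorem 4 takes the starting point as part of the input. We leave open the case of the uniform start, and whether universality persists when every team consists of one horse and one jockey.

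# Supplementary Material

## A. Eliminating Concave Variables

**Lemma 1.** *Let $X$ and $\Xi$ be boxes, and let*

$$G_0(x,\xi)=g(x)-(\xi-\xi_0(x))^TH(\xi-\xi_0(x)).$$

*Here $H$ is a constant positive definite matrix, and $\xi_0(x)\in\Xi$ stays at distance at least one from the boundary. Let $\Lambda\ge2$ bound both dimensions, the diameter of $\Xi$, $\|H\|$, $\|H^{-1}\|$ and $\|\xi_0\|_{C^2}$.*

*There is an absolute constant $C$ such that the following holds whenever $G$ is smooth and $\|G-G_0\|_{C^2}\le\zeta\le\Lambda^{-C}$. The function $G(x,\cdot)$ is strongly concave, with an interior maximizer $\xi^*(x)$, and $\tilde g(x)=G(x,\xi^*(x))$ satisfies*

$$\|\tilde g-g\|_{C^2}\le\Lambda^C\zeta,\qquad|\nabla_xG(x,\xi)-\nabla\tilde g(x)|\le\Lambda^C|\nabla_\xi G(x,\xi)|.$$

*At $(x,\xi^*(x))$ the Hessian of $G$ is congruent to $\nabla^2\tilde g\oplus G_{\xi\xi}$.*

*Proof.* We have $G_{\xi\xi}\preceq-\Lambda^{-1}I$. Hence $|\xi^*-\xi_0|\le\Lambda^{O(1)}\zeta$, the maximizer is interior, and $|\xi-\xi^*|\le\Lambda|\nabla_\xi G|$. By implicit differentiation, at $\xi^*$,

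$$\nabla\tilde g=G_x,\qquad\nabla^2\tilde g=G_{xx}-G_{x\xi}G_{\xi\xi}^{-1}G_{\xi x}.$$

The same formulas for $G_0$ at $\xi_0$ give $\nabla g$ and $\nabla^2g$. The derivatives of $G_0$ of order at most two are $\Lambda^{O(1)}$-Lipschitz in $\xi$, and $\|G_{x\xi}\|\le\Lambda^{O(1)}$. Both bounds follow. The last claim is the Schur complement identity. ∎

## B. Proof of Proposition 1

**Step 1: choice of the forms.** Let $\delta$ be a small power of two. Consider a monomial $c\,u_{i_0}u_{i_1}\cdots u_{i_j}$ of $U$, where $0\le j\le3$. For each $S\subseteq\{1,\dots,j\}$ use one ladder with

$$\beta=\delta\sum_{s\in S}u_{i_s},\qquad\alpha=\beta-\lambda,\qquad\lambda=\frac{(-1)^{|S|}c\,\delta^{7-j}}{j!}\,u_{i_0}.$$

The coefficient of $\lambda$ is rounded to a multiple of $\delta^8$. Since $y=1-\lambda/(1+\beta)$ and $\lambda=O((1+|c|)\delta^4)$,

$$1-y^2=\frac{2\lambda}{1+\beta}+O\big((1+c^2)\delta^8\big).$$

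Taylor expansion gives

$$\sum_S\frac{(-1)^{|S|}}{1+\delta\sum_{s\in S}u_{i_s}}=j!\,\delta^ju_{i_1}\cdots u_{i_j}+O(\delta^{j+1}).$$

Both estimates hold in $C^2$. Summing over the monomials, we can choose $\delta$ with polynomially many bits so that the forms are valid inputs and

$$\Big\|\frac{N-\sum_ty_t^2}{2\delta^7}+U(0)-U\Big\|_{C^2}\le\frac\gamma2.\tag{4}$$

Put $\eta=2^{-K}$. The number $d$ of cells is polynomial in the input size and $K$. We may therefore take $K$ polynomially large and make any quantity $d^{O(1)}\eta/\delta^7$ much smaller than $\gamma$.

**Step 2: global coordinates.** Rescale $p$ so that $p_0=1$. This preserves (2) and the bounds $|p_i\partial_i\ell|\le\epsilon$. Write $p_{i^\pm}=e^{r_i}(1\pm u_i)$. For every other cell $z\neq0$, write $p_z=e^{r_z}p(S)/\nu$, where $[z:S]_\nu$ is the contest that introduced it.

The pair $(u,r)$ is a global coordinate system, with $u\in(-1,1)^M$ and $r$ unrestricted. Each $p_z$ is a positive combination of exponentials of sums of distinct residuals, possibly multiplied by a factor $1\pm u_i$. Hence

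$$0\le\partial\log p_z/\partial r_{z'}\le1\qquad\text{for all }z,z'.\tag{5}$$

Put $\rho_t=p_{h_{t,0}}/p_{b_t}$ and $\pi_t=p_{h_{t,K}}/p_{b_t}$, and let $r_{t,l}$ be the residual of $h_{t,l}$. For a constant $\ell_0$,

$$\ell=\ell_0-W\sum_{\text{steps 1–3}}\phi_{\nu}(\pm r_z)-\sum_t\Big\{\sum_{l=1}^K\phi_2(r_{t,l})+\phi_1(\log\pi_t)\Big\},\tag{6}$$

where the minus sign is used in step 1. Unrolling a ladder gives

$$\pi_t=\eta\rho_te^{r_{t,1}+\dots+r_{t,K}}+\sum_{l=1}^K2^{l-1-K}e^{r_{t,l}+\dots+r_{t,K}}.\tag{7}$$

At $r=0$ we have $\rho_t=1+y_t\in[4/3,4]$. Formula (6) extends smoothly to $u\in[-1,1]^M$, and it tends to $-\infty$ as $|r|\to\infty$, uniformly in $u$.

**Step 3: all residuals are small.** Let $\epsilon'=\eta/(4K)$. We claim that, for every $u$ in the closed cube,

$$|\nabla_r\ell|_\infty\le\epsilon'\quad\Longrightarrow\quad|r|_\infty\le11\eta.\tag{8}$$

By (3), $\phi_\nu'(r)$ has the sign of $r$, and

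$$|\phi_\nu'(r)|\ge\tfrac14\min(|r|,1),\qquad|\phi_1'(r)|\le\min(|r|/2,1).$$

By (5), $|\partial\log\pi_t/\partial r_z|\le1$. For a residual from steps 1–3, differentiating (6) therefore gives $W|\phi_\nu'(\pm r_z)|\le N+1$. So $|r_z|\le1/(10R)$. By (5) again, $\rho_t$ is within a factor $e^{1/5}$ of $1+y_t$, and hence $1\le\rho_t\le5$.

Now fix a ladder, and note that $\pi_t$ increases in each $r_{t,l}$.

- If $\pi_t\ge1$, the derivative of (6) in $r_{t,l}$ gives $\phi_2'(r_{t,l})\le\epsilon'$. Thus $r_{t,l}\le4\epsilon'$ for all $l$, and (7) gives $\pi_t\le e^\eta(1+4\eta)$.
- If $\pi_t<1$, the same argument gives $r_{t,l}\ge-4\epsilon'$ for all $l$, and so $\pi_t\ge e^{-\eta}$.

In both cases $|\phi_1'(\log\pi_t)|\le5\eta/2$. Substituting this bound into the derivatives of (6) yields $|r_{t,l}|\le11\eta$, and $|r_z|\le\eta$ for steps 1–3. This proves (8).

**Step 4: the profile.** Write $r=\eta\xi$ with $|\xi|_\infty\le12$. In this region all cells other than the sources have weights between positive absolute constants, and their derivatives of order at most three are bounded. Thus (7) gives, in $C^2$,

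$$\eta^{-1}\log\pi_t=y_t(u)+\sum_l2^{l-K}\xi_{t,l}+O(d^{O(1)}\eta).$$

We also have $\phi_1(r)=r^2/4+O(r^3)$ and $\phi_2(r)=r^2/3+O(r^3)$. Hence $G=\eta^{-2}(\ell-\ell_0)$ is within $d^{O(1)}\eta$ in $C^2$ of

$$G_0=-W\sum_{\text{steps 1–3}}\kappa_z\xi_z^2-\sum_t\Big\{\frac13\sum_l\xi_{t,l}^2+\frac14\Big(y_t+\sum_l2^{l-K}\xi_{t,l}\Big)^2\Big\},$$

where $\kappa_z\in\{1/4,1/3\}$.

Let $D=4+3\sum_l4^{l-K}=8-4^{1-K}$. The maximum of $G_0$ in $\xi$ is $-\sum_ty_t^2/D$. It is attained at the point $\xi_0(u)$ with $\xi_{t,l}=-3\cdot2^{l-K}y_t/D$ and all other coordinates zero, and $|\xi_0|_\infty\le2$.

Apply Lemma 1 with $\Lambda=d^{O(1)}$, and set

$$\tilde U=U(0)+\frac{N+D\tilde g}{2\delta^7},\qquad b=\frac{2\delta^7\eta^2}{D}.$$

By (4), $\|\tilde U-U\|_{C^2}\le\gamma$. For each $u$, the maximum over $r$ is attained. By (8), every critical point in $r$ lies in the region of strong concavity. This proves (a) and (b), and Lemma 1 describes the Hessian. For later use, note that the explicit point $r=\eta\xi_0(u)$ has $\ell\ge a+b\{U(u)-\gamma\}$.

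**Step 5: approximate solutions.** Take $\epsilon=\eta^3$, and let $p$ be an $\epsilon$-solution. By (5), $|\nabla_r\ell|_\infty\le d\epsilon\le\epsilon'$, so (8) applies. With $r$ held fixed,

$$\frac{\partial\ell}{\partial u_i}=e^{r_i}(\partial_{i^+}\ell-\partial_{i^-}\ell)+\sum_{z\text{ not a source}}p_z\partial_z\ell\cdot\frac{\partial\log p_z}{\partial u_i}.$$

Each last factor has absolute value at most 2. If $u_i\ge-1/2$, then $p_{i^+}\ge1/4$, and so $\partial_{i^+}\ell\ge-4\epsilon$. Also $\partial_{i^-}\ell\le\epsilon$. Hence $\partial\ell/\partial u_i\ge-12d\epsilon$.

The gradient bound of Lemma 1 now gives $\partial_i\tilde U\ge-d^{O(1)}\eta/\delta^7\ge-\gamma$. The case $u_i\le1/2$ is symmetric. ∎

## C. Proof of Theorem 1

**Lemma 2.** *For an efficient family, one can construct from $I$ and $k$, in polynomial time, a circuit*

$$z_g=\varphi_g(x,z_1,\dots,z_{g-1}),\qquad g=1,\dots,Q,$$

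*whose gates are rational polynomials of degree at most two. On $[-1,1]^m$ all its values are at most $2^{\operatorname{poly}(|I|,k)}$ in absolute value, and its output $P=z_Q$ satisfies $\|P-f\|_{C^2}\le2^{-k}$.*

*Proof.* We first approximate the sign function. The odd map $s(t)=(3t-t^3)/2$ preserves $[-1,1]$. It satisfies $s(t)\ge11t/8$ on $[0,1/2]$, and $1-s(t)\le\frac32(1-t)^2$ on $[0,1]$.

So for $\tau<1/2$ and $q\ge2$, an iterate $s_{\tau,q}$ of order $O(\log(q/\tau))$ is within $2^{-q}$ of the sign function in $C^2$ on $\tau\le|t|\le1$. Its $C^2$ norm on $[-1,1]$ is $(q/\tau)^{O(1)}$. In both statements the derivative bounds follow from the uniform bounds by Markov's inequality, since the degree is $(q/\tau)^{O(1)}$.

Let $h=2^{-\nu}$ and $\kappa=1/(8m+8)$. For $v=0,\dots,m$, consider the grid $h(\mathbb Z+v/(m+1))$. Call $x$ *$v$-safe* if all its coordinates are at distance at least $\kappa h$ from this grid. Call it *very $v$-safe* if they are at distance at least $3\kappa h$. Each coordinate is closer than $3\kappa h$ to at most one of the $m+1$ grids. Thus every $x$ is very $v$-safe for some $v$.

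For each $v$, build a circuit $P_v$ in three stages.

1. Binary search, with comparisons $s_{\kappa h/16,q}((x_i-\text{threshold})/16)$, produces the bits of the grid box containing $x$.
2. A Boolean circuit computes the second-order Taylor coefficients of $f$ at a corner of this box, to accuracy $h^3$, by finite differences. Its NAND gates are replaced by $1-ab$ on $[0,1]$.
3. The Taylor polynomial is evaluated at $x$.

The approximate bits lie in $[0,1]$ for every $x$, so $\|P_v\|_{C^2}\le2^{q_1}$ for a polynomial $q_1$. At $v$-safe points, the errors in the signs and their derivatives are amplified by at most $2^{\operatorname{poly}(|I|,\nu)\log q}$. A polynomial $q$ makes them negligible. At these points,

$$|\partial^j(P_v-f)|\le\Lambda_0h^{3-j}\qquad(j=0,1,2),\tag{9}$$

where $\Lambda_0=2^{\operatorname{poly}(|I|)}$ does not depend on $h$.

To glue these circuits, define

$$\omega_v(x)=\prod_i\frac12\Big[1+s_{\tau',q'}\Big(\tfrac14\big\{\cos4\pi\kappa-\cos2\pi\big(\tfrac{x_i}h-\tfrac v{m+1}\big)\big\}\Big)\Big],$$

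where $\tau'$ is a small constant times $\kappa^2$. The cosines are computed to exponential accuracy in $C^2$ by a Taylor polynomial followed by $\nu$ angle doublings.

Then $0\le\omega_v\le1$ and $|\partial^j\omega_v|\le(mq')^{O(1)}h^{-j}$ for $j\le2$. Up to a $C^2$ error of $(mq')^{O(1)}h^{-2}2^{-q'}$, the weight $\omega_v$ is zero at points that are not $v$-safe and one at very $v$-safe points. Set $P=\sum_v\omega_v\prod_{v'<v}(1-\omega_{v'})P_v$, so that

$$P-f=\sum_v\omega_v\prod_{v'<v}(1-\omega_{v'})(P_v-f)-f\prod_v(1-\omega_v).$$

Choose $q'$, polynomial in $|I|$ and $\nu$, so that the last term and the terms with unsafe $v$ are at most $h$, together with two derivatives. By (9) and the product rule, the remaining terms and their first two derivatives are at most $(mq')^{O(1)}\Lambda_0h$. A polynomially large $\nu$ finishes the proof. ∎

*Proof of Theorem 1.* Take the circuit of Lemma 2 with accuracy $2^{-k-1}$, and let $B\ge1$ be an integer bounding its values. Treat $z\in[-4B,4B]^Q$ as free, and put $e_g=z_g-\varphi_g(x,z_1,\dots,z_{g-1})$.

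Errors grow by at most a factor $2^{\operatorname{poly}}$ per gate. We can therefore choose an integer $\Lambda=2^{\operatorname{poly}}\ge2$ with these properties:

- $\Lambda$ bounds $m$, $Q$, $4B$, and the $C^1$ norms of the $e_g$ on the box.
- If $|e_{g'}|\le1/\Lambda$ for all $g'<g$, then $|\varphi_g|\le B+1/2$.
- On $|e|_\infty\le1/\Lambda$, the map $(x,e)\mapsto z$ has $C^3$ norm at most $\Lambda$.

Let $w_g=\Lambda^{-5g}$ and $\Lambda_1=\Lambda^{5Q+5}$. Let $\mu=(2^k\Lambda_1)^{-C'}$ for a large absolute constant $C'$. Apply Proposition 1, with $\gamma=\mu^2$ and $u=(x,z/(4B))$, to the quartic

$$U=\mu z_Q-\sum_gw_ge_g^2.$$

Suppose the $\mu^2$-stationarity conditions for $\tilde U$ hold in the $z$-coordinates. We show that $|e|_\infty\le\sqrt\mu$.

Let $g$ be the first gate with $|e_g|>1/\Lambda$, if there is one, and suppose $e_g>0$. Then $z_g>\varphi_g\ge-2B$, so stationarity gives $\partial U/\partial z_g\ge-2\mu^2$. But

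$$\frac{\partial U}{\partial z_g}\le-\frac{2w_g}\Lambda+2\Lambda^3w_{g+1}+\mu\le-\frac{w_g}\Lambda+\mu,$$

which is a contradiction. The case $e_g<0$ is symmetric.

Hence $|e|_\infty\le1/\Lambda$ and $|z|_\infty\le2B$, and therefore $|\nabla_z\tilde U|_\infty\le\mu^2$. In the coordinates $(x,e)$, the derivative $\partial U/\partial e_g=-2w_ge_g+O(\Lambda\mu)$ is then $O(\Lambda^2\mu^2)$. This gives $|e|_\infty\le\sqrt\mu$.

Now put $e=\sqrt\mu\,\xi$ with $|\xi|_\infty\le2$. In $C^2$,

$$\tilde U/\mu=P(x)-\sum_gw_g\xi_g^2+O(\Lambda_1^{O(1)}\sqrt\mu).$$

Lemma 1 gives a profile $\tilde f$ within $2^{-k-1}$ of $P$ in $C^2$. Every maximizer of $\tilde U(x,\cdot)$ on the closed box, and every critical point, is stationary in $z$. It thus lies in this region of strong concavity. Together with Proposition 1 and the Hessian statement of Lemma 1, this proves (a) and (b), with the constant $b$ of Proposition 1 multiplied by $\mu$.

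For an $\epsilon$-solution, Proposition 1(c) and the gradient bound of Lemma 1 show that $x(p)$ is $2^{-k}$-stationary for $\tilde f$. It is therefore $2^{1-k}$-stationary for $f$. Since $f$ is confining, no $|x_i|$ is at least $1/2$. This proves (c).

On the set in (d) we have $U\ge-O(\Lambda\mu)$, and so $\sum_gw_ge_g^2=O(\Lambda\mu)$. This forces $|e|_\infty\le1/\Lambda$, and hence $|u|_\infty\le1/2$. By (6), $r$ is bounded as well, which proves compactness. For the last assertion, evaluate the circuit at $x$, take $r=\eta\xi_0(u)$, and round to polynomially many bits. ∎

## D. Proof of Theorem 2

**Hardness.** Fearnley et al. (2024) prove that the following problem is CLS-complete. Given a quadratic $q$ on a box, which we take to be $[-1/4,1/4]^m$, and $\gamma>0$ in binary, find a point such that

$$\partial_iq\le\gamma\ \text{ unless }x_i=1/4,\qquad\partial_iq\ge-\gamma\ \text{ unless }x_i=-1/4.$$

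Put $f=q-\Gamma\sum_i(|x_i|-1/4)_+^4$. For exponentially large $\Gamma$, this family is efficient and confining. By Theorem 1(c), any $\epsilon$-solution of the associated data gives a point $x$ with $|\nabla f(x)|_\infty\le\gamma/2$.

At that point, $\partial_iq\le\gamma/2$ unless $x_i>1/4$, and $\partial_iq\ge-\gamma/2$ unless $x_i<-1/4$. Moreover $4\Gamma(|x_i|-1/4)_+^3\le\|q\|_{C^1}+\gamma$. For large $\Gamma$, projecting $x$ onto the box changes $\nabla q$ by at most $\gamma/2$, and so solves the problem.

**Membership.** Let $\kappa=\epsilon/(2nd^2)$, $\gamma=\kappa^d/(2d)$, and $\Delta_\gamma=\{p\in\Delta:\min_ip_i\ge\gamma\}$. We claim that $p\in\Delta_\gamma$ is an $\epsilon$-solution whenever

$$\partial_i\ell-\partial_{i'}\ell\le\epsilon/2\qquad\text{for all }i\text{ and all }i'\text{ with }p_{i'}\ge2\gamma.\tag{10}$$

The largest coordinate is at least $1/d$. So one of the intervals $[\kappa^{s+1}/d,\kappa^s/d)$, $0\le s<d$, contains no coordinate. Let $V$ be the set of cells above it. Then $p(V)\ge1/d$, and

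$$\sum_{i\in V}p_i\partial_i\ell=\sum_j\Big\{\frac{p(A^j\cap V)}{p(A^j)}-\frac{p(\mathcal C^j\cap V)}{p(\mathcal C^j)}\Big\}\le nd\kappa.$$

Indeed, a term is zero if $\mathcal C^j$ misses $V$, and is at most $d\kappa$ otherwise. Some $i'\in V$ therefore has $\partial_{i'}\ell\le nd^2\kappa=\epsilon/2$, and (10) gives (2).

If (10) fails, moving mass $h\le\epsilon\gamma^2/(2n)$ from $i'$ to $i$ increases $\ell$ by at least $h\epsilon/4$. Local search on a grid of mesh $h$ thus places the problem in PLS.

Let $\Pi$ be projection onto $\Delta_\gamma$. The map $p\mapsto\Pi(p+\nabla\ell(p))$ is computable in polynomial time and has an exponentially bounded Lipschitz constant. A point moved by less than $\min(\gamma,\epsilon/4)$ satisfies (10). Finding an approximate fixed point of such a map is in PPAD (Etessami & Yannakakis, 2010). The problem is therefore in PPAD ∩ PLS = CLS.

**Single selected cells.** In this case $\ell$ is concave in $\log p$, and $\Delta_\gamma$ is convex in the coordinates $\log(p_i/p_d)$. The ellipsoid method finds, in polynomial time, a point of $\Delta_\gamma$ whose value is within less than $h\epsilon/4$ of the maximum. That point satisfies (10). ∎

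## E. Proofs of Theorems 3 and 4

### E.1. A Function with Long Ridges

Let $V_0,\dots,V_N\subseteq\{0,\dots,Z-1\}$, with $0\in V_0$ and $N,Z$ given in binary. Let $S_i:V_i\to V_{i+1}$ be bijections. Assume that membership, $S_i$ and $S_i^{-1}$ are computable in polynomial time, uniformly in $i$.

Each orbit $s_0,\dots,s_N$ defines a *track* $\gamma:\mathbb R\to\mathbb R^2$ through

$$\gamma(2i+1)=(s_i,s_i),\qquad\gamma(2i+2)=(s_i,s_{i+1}).$$

The track is constant for $t\le1$ and for $t\ge2N+1$. Between integers we interpolate with a fixed monotone polynomial whose first three derivatives vanish at both ends.

At each time, one coordinate of the track is an integer that identifies the orbit. Hence the *tubes* $\{|y-\gamma(t)|<1/3\}$ have disjoint closures, and the function

$$\beta(t,y)=\sum_\gamma\big(1-9|y-\gamma(t)|^2\big)_+^4$$

can be evaluated in polynomial time by rounding that coordinate. With $L=2N+2$ and $\psi(t)=(1-t^2)_+^4$, define

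$$F(t,y)=-t^2+(2Lt+20L^2)\,\beta(t,y)-\psi(t)|y|^2-\sum_{i=1}^2(|y_i|-Z)_+^4.$$

The family $f(x)=F(8Lx_1,4Zx_2,4Zx_3)$ is efficient and confining. We work on $|x|_\infty\le1$, where $2Lt+20L^2\ge4L^2$. Let $\gamma_0$ be the track with $s_0=0$, and let $s_N$ be its last state. Let $\Omega$ be the domain with the tubes of all other tracks removed.

**Lemma 3.** *For a polynomially large $k$, every $\tilde f$ with $\|\tilde f-f\|_{C^2}\le2^{-k}$ has exactly one critical point in $\Omega$. It is a nondegenerate local maximum, and its coordinates $(t,y)$ are within $1/100$ of $(L,s_N,s_N)$.*

*Proof.* Suppose $|\nabla F|\le\lambda$ at a point of $\Omega$. Write $o(1)$ for quantities bounded by $(LZ)^{O(1)}\lambda^c$, with an absolute constant $c>0$.

The $y$-gradients of the terms of $F$ cannot cancel. In the tube of $\gamma_0$, the last term vanishes, and either $\psi=0$ or $\gamma_0(t)=0$. In the second case both remaining gradients are nonpositive multiples of $y$. Outside the tubes, $\nabla\beta=0$, and the last two gradients have the same signs coordinatewise. Thus $|\nabla_y\beta|=o(1)$ and $\psi|y|=o(1)$.

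It follows that $\partial_t\beta=o(1)$, and that $|\psi'||y|^2\le8\psi^{3/4}|y|^2=o(1)$. The equation for $\partial_tF$ then gives $t=L\beta+o(1)$.

The bound on $\nabla_y\beta$ implies either $\beta=o(1)$ or $|y-\gamma_0(t)|=o(1)$. In the first case $t=o(1)$, so $y=o(1)$, and then $\beta=1-o(1)$, which is a contradiction. Hence $(t,y)=(L,s_N,s_N)+o(1)$.

At $(L,s_N,s_N)$ the gradient of $F$ vanishes and its Hessian is at most $-2I$. By the $C^3$ bound, $\tilde f$ is strongly concave on a ball of radius $(LZ)^{-O(1)}$ about this point. For large $k$, the ball contains an interior maximizer and all critical points in $\Omega$. ∎

Re-encoding $V_0$ lets us assign the label $0$ to any given initial state. Re-encoding $V_N$ lets us put two copies of any chosen bit of the final state in the leading positions. Then $s_N<Z/4$ or $s_N\ge3Z/4$, according to that bit.

The bit is therefore determined by the coordinate $x_2$ of the critical point, known to within $1/20$. Equivalently, it is determined by $p_{2^+}/(p_{2^+}+p_{2^-})=(1+x_2)/2$, known to within $1/40$.

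### E.2. Proof of Theorem 3

Extend the SVL line $v_0,\dots,v_\tau$ to length $2^h$ by repeating $v_\tau$. Bennett's schedule starts with a pebble at position $0$. The routine $\mathrm{Move}(i,0)$ toggles a pebble at $i+1$, and $\mathrm{Move}(i,h)$ performs

$$\mathrm{Move}(i,h-1),\quad\mathrm{Move}(i+2^{h-1},h-1),\quad\mathrm{Move}(i,h-1).$$

By induction, $\mathrm{Move}(0,h)$ pebbles position $2^h$ in $N=3^h$ moves, using at most $h+2$ pebbles. A position is toggled only when its predecessor is pebbled. The positions occupied after $i$ moves can be computed from the ternary digits of $i$.

Let $V_i$ have a single element, the list of strings at those positions. The verifier decides membership, and the successor circuit computes both $S_i$ and $S_i^{-1}$. There is only one track, so $\Omega$ is the whole cube.

By Lemma 3 and Theorem 1(b), the associated data have exactly one solution of the MLE equations, and the observed information there is positive definite. Since $\tilde f$ has an interior global maximum, Theorem 1(a) shows that this solution is the MLE. One call to the approximation algorithm for each bit recovers $v_\tau$. ∎

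### E.3. Proof of Theorem 4

**Lemma 4.** *For ergodic data, let $p\in\Delta$ and $w_i=T(p)_i/p_i$. Then $\ell(pw^s)\ge\ell(p)$ for $0\le s\le1$, with products and powers taken coordinatewise. Moreover $\ell(T(p))>\ell(p)$ unless $T(p)=p$.*

*Proof.* For a positive vector $v$, let $\bar v(S)$ be its $p$-weighted mean on $S$. Put $B^j=\mathcal C^j\setminus A^j$. Using $\log t\le t-1$ and then Jensen's inequality for $1/\bar v(A^j)$,

$$\ell(p)-\ell(pv)\le\sum_j\frac{p(B^j)}{p(\mathcal C^j)}\Big\{\frac{\bar v(B^j)}{\bar v(A^j)}-1\Big\}\le\sum_{i,i'}p_i\sigma_{ii'}(p)\Big(\frac{v_i}{v_{i'}}-1\Big)=:J(v).$$

Stationarity of $pw$ gives

$$J(w)=\sum_{i,i'}p_iw_i\,\sigma_{ii'}(p)\Big(\frac1{w_{i'}}-\frac1{w_i}\Big)=0.$$

The function $s\mapsto J(w^s)$ is convex and vanishes at $0$ and $1$. This proves the first claim.

Equality at $s=1$ forces $w$ to be constant on each $A^j$, with value $\bar w(B^j)$. The set where $w$ is largest is then closed under taking predecessors in the chain. By irreducibility $w$ is constant, and so $T(p)=p$. ∎

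Given a reversible circuit $S$, a string $s$ and a binary integer $N$, computing $S^N(s)$ is complete for $\mathrm{FP}^{\mathrm{PSPACE}}$ (Eppstein, 2023, Observation 9 and Theorem 3). Let every $V_i$ encode all strings, let $S_i=S$, and give $s$ the label $0$ in $V_0$.

Apply Theorem 1 to the function of Section E.1. Since $f(0)=20L^2$, part (d) supplies a rational $p^{(0)}$ with $x(p^{(0)})$ in the tube of $\gamma_0$ and

$$\ell(p^{(0)})\ge a+b(20L^2-1/2).$$

By Lemma 4, the iterates are joined by a continuous path in $\Delta$ on which $\ell\ge\ell(p^{(0)})$. Theorem 1(a) gives $F\ge20L^2-1$ along this path. As $F\le0$ outside the tubes, the path never leaves the tube of $\gamma_0$.

In that tube, $|y_i|<Z$ and $F\le21L^2-(t-L)^2$. Hence $|t-L|\le L+1$ and $|x|_\infty<1/2$ along the path. By Theorem 1(d), the iterates stay in a compact subset of $\Delta$.

The map $T$ is continuous and strictly increases $\ell$ away from its fixed points, so every limit point of the iterates is a fixed point. By Lemma 3 and Theorem 1(b), there is exactly one fixed point over this tube, and it is a nondegenerate local maximum. The iterates therefore converge to it. Approximating $p_{2^+}^\infty/(p_{2^+}^\infty+p_{2^-}^\infty)$ within $1/40$ reveals any chosen bit of $S^N(s)$. ∎
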